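\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Uad}{\mathcal{U}_{ad}}

\begin{document}

\title{Optimal control of a nonlocal ternary mixture with bulk evaporation: a short proof in the periodic 2D case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kundu and Muntean have studied the distributed control of a nonlocal model for an evaporating ternary mixture on a two-dimensional periodic cell, with an even $C^2$ potential. We give a short proof of their results: existence of optimal controls under box constraints, Fr\'echet differentiability of the control-to-state map, and the first-order optimality condition, for which we correct the adjoint system. Once states are known to exist, everything follows from one linear lemma and the inverse function theorem. The existence of states was previously quoted from a theorem that does not allow a control. An appendix proves it for all square-integrable controls and initial data.
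\end{abstract}

\section{Introduction}

The active layer of an organic solar cell forms when two polymers separate inside an evaporating solvent. A continuum model for such a mixture was derived from a particle system in \cite{MM}, and its well-posedness with evaporation was studied in \cite{LCM}. Kundu and Muntean \cite{KM} added a distributed control of the solvent. Following the scheme of \cite{FRS}, they carry out separate energy estimates for the state, the difference of two states, the linearized state, the Taylor remainder and the adjoint state. They find the adjoint system by a Lagrangian computation.

The purpose of this note is to replace those calculations by one observation. The nonlinearity is a continuous cubic polynomial on the energy space, and its derivative is a lower-order perturbation of the heat operator. The state equations therefore read $\Phi(u)=z(\theta)$, where $\Phi$ is a diffeomorphism onto an open set and $z$ is an affine compact map of the control. Compactness of $z$ gives an optimal control, the chain rule gives differentiability, and transposition gives the adjoint system.

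The underlying principle is not new. Kuksin \cite{Kuksin} treated quasilinear parabolic problems as diffeomorphisms between function spaces, and the implicit function theorem is an established tool in optimal control; see \cite{Tro} and, for a system that may blow up, \cite{MMR}. What we contribute is a setting in which the principle applies to this model without pointwise bounds on the state.

The argument has one input, namely that each control has a state. The same input is used in \cite{KM}, where it is quoted from \cite{LCM} together with the bound $|m|\le|\phi|\le1$. However, \cite[Theorem 1.1]{LCM} concerns sources that depend only on $\phi$ and vanish at $\phi=1$, and the bound fails in the presence of a control (Remark~\ref{rem:bound}). We therefore prove the existence of states in an appendix. This is the only technical part of the note, and it has no counterpart in \cite{KM}. A reader who accepts the existence of states, as is done there, can omit it.

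\subsection{Model equations}

Let $\Omega\subset\mathbb{R}^2$ be a rectangle, $T>0$, $S=(0,T)$ and $Q=S\times\Omega$. The phase indicator $m$ and the solvent concentration $1-\phi$ evolve according to
\begin{equation}\tag{$\mathcal{P}$}\label{P}
\begin{aligned}
\partial_t m&=\nabla\cdot[\nabla m-2\beta(\phi-m^2)(\nabla J*m)],\\
\partial_t\phi&=\nabla\cdot[\nabla\phi-2\beta m(1-\phi)(\nabla J*m)]+\alpha(1-\phi)+\theta,
\end{aligned}
\end{equation}
with periodic boundary conditions and initial value $u_0=(m_0,\phi_0)$. Here $\beta$ is the inverse temperature, $J$ the interaction potential, $\alpha$ the evaporation rate and $\theta$ the control. Problem $(\mathcal{OP})$ is to minimize
\[
\mathcal{J}(\theta)=\frac12\int_Q|\phi-\phi_d|^2\,dx\,dt+\frac\delta2\int_Q|\theta|^2\,dx\,dt
\]
subject to \eqref{P}, over
\[
\Uad=\{\theta\in L^2(Q):\theta_{min}\le\theta\le\theta_{max}\ \text{a.e. in }Q\}.
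\]

\subsection{Organization of this work}

Section 2 sets up the problem and contains the linear lemma and the diffeomorphism $\Phi$. Section 3 deduces the results on $(\mathcal{OP})$. Theorems 3--7 carry the same numbers as their counterparts in \cite{KM}, and Theorem 8 is the concluding lemma of that paper. Section 4 comments on extensions. The appendix proves the existence of states.

\section{Preliminaries}

\subsection{Notations}

We identify $\Omega$ with a flat torus, on which all convolutions are taken. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $H^j$ for the periodic Sobolev space with norm $\|(1-\Delta)^{j/2}v\|_2$. The same symbols are used for pairs of functions. Put
\begin{gather*}
\W=L^2(S;H^1)\cap H^1(S;H^{-1}),\qquad \F=\W\times\W,\\
\X=\big(L^\infty(S;L^2)\cap L^2(S;H^1)\big)^2,\qquad \Y=L^2(S;H^{-1})^2,
\end{gather*}
and, for $j\in\{0,1\}$,
\[
\F_j=\big\{v\in\big(L^2(S;H^{j+1})\cap H^1(S;H^{j-1})\big)^2:\ v(0)=0\big\}.
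\]
We use the following classical facts \cite{Evans,Temam}. The space $\W$ embeds continuously in $C(\overline S;L^2)$ and compactly in $L^2(Q)$. The operator $\partial_t-\Delta$ is an isomorphism from $\F_j$ onto $L^2(S;H^{j-1})^2$; we call $G:\Y\to\F_0$ its inverse for $j=0$. Finally, Ladyzhenskaya's inequality
\begin{equation}\label{lady}
\|v\|_4^2\le C\|v\|_2\|v\|_{H^1}
\end{equation}
holds, so that $\X$ embeds continuously in $L^4(Q)^2$.

\subsection{Working assumptions}

The following hypotheses are in force throughout.
\begin{itemize}
\item[(A1)] $\beta>0$, $\alpha\in\mathbb{R}$, and $J$ is an even $C^2$ function on the torus.
\item[(A2)] $m_0,\phi_0\in L^2(\Omega)$.
\item[(A3)] $\mathcal{U}\supset\Uad$ is a bounded open subset of $L^2(Q)$.
\item[(A4)] $\delta>0$, $\phi_d\in L^2(Q)$, and $\theta_{min}\le\theta_{max}$ belong to $L^\infty(Q)$.
\end{itemize}
They cover the setting of \cite{KM}. The sign and normalization of $J$ and the pointwise restrictions on $u_0$ imposed there are not needed.

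\subsection{Concept of solution and basic properties}

For $u=(m,\phi)$ set $b(u)=2\beta\nabla J*m$ and $f(u)=(\phi-m^2,\ m(1-\phi))$. Define $\N(u)$ by
\[
\langle\N(u),\gamma\rangle=\int_\Omega\Big(\sum_{i=1}^2f_i(u)\,b(u)\cdot\nabla\gamma_i+\alpha(1-\phi)\gamma_2\Big)dx,\qquad\gamma\in H^1\times H^1.
\]
The map $b$ is bounded and linear from $\X$ to $L^\infty(Q)^2$, and $f$ is a continuous quadratic polynomial from $\X$ to $L^2(Q)^2$. Hence $\N:\X\to\Y$ is a continuous cubic polynomial. In particular, it is of class $C^\infty$.

\begin{definition}
A weak solution of \eqref{P} is a pair $u\in\F$ with $u(0)=u_0$ and $\partial_tu-\Delta u=\N(u)+(0,\theta)$ in $\Y$.
\end{definition}

This is the notion used in \cite{KM}. Equivalently, $u\in\X$ and
\begin{equation}\label{Phi}
\Phi(u)=z(\theta),\quad\text{where}\quad\Phi(u):=u-G\N(u),\quad z(\theta):=e^{t\Delta}u_0+G(0,\theta).
\end{equation}

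\begin{theorem}\label{thm:states}
For every $\theta\in L^2(Q)$, problem \eqref{P} has a weak solution. If $\|u_0\|_2+\|\theta\|_{L^2(Q)}\le R$, then its norm in $\F$ is bounded in terms of $R,\alpha,\beta,J,\Omega,T$.
\end{theorem}

The proof is in the appendix. The rest of this section does not depend on it.

\begin{lemma}\label{lem:lin}
Let $j\in\{0,1\}$ and $k\in L^2(S)$. Let $B(t)$ be linear operators, strongly measurable in $t$, such that
\begin{equation}\label{small}
\|B(t)v\|_{H^{j-1}}\le\tfrac12\|v\|_{H^{j+1}}+k(t)\|v\|_{H^j}\qquad\text{for all }v\in (H^{j+1})^2.
\end{equation}
Then $\partial_t-\Delta-B$ is an isomorphism from $\F_j$ onto $L^2(S;H^{j-1})^2$. The norm of its inverse is bounded in terms of $T$ and $\|k\|_{L^2(S)}$.
\end{lemma}

\begin{proof}
Let $v\in\F_j$, $\lambda\in[0,1]$ and $F=\partial_tv-\Delta v-\lambda Bv$. Testing with $(1-\Delta)^jv$ and using \eqref{small} and Young's inequality, we get
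\[
\frac12\frac{d}{dt}\|v\|_{H^j}^2+\frac14\|v\|_{H^{j+1}}^2\le(1+2k^2)\|v\|_{H^j}^2+2\|F\|_{H^{j-1}}^2.
\]
Gr\"onwall's inequality, followed by the equation for $\partial_tv$, gives $\|v\|_{\F_j}\le C\|F\|_{L^2(S;H^{j-1})}$ uniformly in $\lambda$. The operator is onto for $\lambda=0$. By the method of continuity \cite[Theorem 5.2]{GT}, it is onto for $\lambda=1$.
\end{proof}

The derivative $B_u:=\N'(u)$ at a point $u\in\X$ acts at each time by
\begin{equation}\label{Bu}
\langle B_uv,\gamma\rangle=\int_\Omega\Big(\sum_{i=1}^2\big[(f_i'(u)v)\,b(u)+f_i(u)\,b(v)\big]\cdot\nabla\gamma_i-\alpha v_2\gamma_2\Big)dx.
\end{equation}
Put $\omega(t)=1+\|u(t)\|_4$, so that $\omega\in L^4(S)$. Since $\|b(v)\|_\infty\le C\|v\|_2$, H\"older's inequality gives
\[
|\langle B_uv,\gamma\rangle|\le C\omega\min\big\{\|v\|_4\|\nabla\gamma\|_2,\ \|v\|_2\|\nabla\gamma\|_4\big\}+C\omega^2\|v\|_2\|\gamma\|_{H^1},
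\]
where $C$ depends on $u$ only through $\|u\|_\X$. Apply \eqref{lady} and Young's inequality to $\|v\|_4$ or to $\|\nabla\gamma\|_4$. With $k=C\omega^2\in L^2(S)$, we find that
\begin{equation}\label{key}
B_u\text{ satisfies \eqref{small} for }j=0,\quad\text{and its transpose }B_u^*\text{ does for }j=1.
\end{equation}

\begin{theorem}\label{thm:diffeo}
The map $\Phi$ is a $C^\infty$ diffeomorphism from $\X$ onto an open subset of $\X$, and $\Phi'(u)^{-1}$ is bounded uniformly on bounded sets. In particular, weak solutions are unique.
\end{theorem}

\begin{proof}
Given $y\in\X$, the equation $\Phi'(u)(y+w)=y$ says that $w\in\F_0$ and $(\partial_t-\Delta-B_u)w=B_uy$. By \eqref{key} and Lemma~\ref{lem:lin}, it has exactly one solution, with $\|w\|_\X\le C\|y\|_\X$. So $\Phi$ is a local diffeomorphism, by the inverse function theorem.

If $\Phi(u)=\Phi(\tilde u)$, then $v=u-\tilde u$ lies in $\F_0$ and solves $\partial_tv-\Delta v=Bv$ with $B=\int_0^1B_{\tilde u+\lambda v}\,d\lambda$. This average also satisfies \eqref{small}, so $v=0$.
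\end{proof}

The control-to-state map is therefore
\begin{equation}\label{S}
\mathcal{S}=\Phi^{-1}\circ z,\qquad\text{and}\qquad\mathcal{S}(\theta)=z(\theta)+G\N(\mathcal{S}(\theta)).
\end{equation}

\begin{remark}\label{rem:bound}
For $u_0=(0,1)$ and $\theta\equiv1$, the solution is $m=0$, $\phi=1+\int_0^te^{-\alpha\sigma}d\sigma>1$. Thus the bound $|\phi|\le1$ cannot be used for the controlled system.
\end{remark}

\section{Optimality condition}

From now on $\hat u=(\hat m,\hat\phi)=\mathcal{S}(\hat\theta)$ denotes the state of a control $\hat\theta$, and $\hat b=b(\hat u)$.

\subsection{Existence of an optimal control}

\begin{theorem}
Problem $(\mathcal{OP})$ has a solution.
\end{theorem}

\begin{proof}
The set $\Uad$ is nonempty, bounded, closed and convex, so there is a minimizing sequence $\theta_n\rightharpoonup\hat\theta\in\Uad$. Then $w_n=G(0,\theta_n-\hat\theta)$ tends to zero weakly in $\F$, hence strongly in $L^2(Q)^2$. The energy identity for the heat equation gives, for every $t$,
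\[
\frac12\|w_n(t)\|_2^2+\int_0^t\|\nabla w_n\|_2^2\,d\sigma\le\|\theta_n-\hat\theta\|_{L^2(Q)}\|w_n\|_{L^2(Q)}\to0.
\]
Thus $z(\theta_n)\to z(\hat\theta)$ in $\X$. Since $\Phi^{-1}$ is continuous, $\mathcal{S}(\theta_n)\to\mathcal{S}(\hat\theta)$ in $\X$. By weak lower semicontinuity of the norm, $\mathcal{J}(\hat\theta)\le\liminf\mathcal{J}(\theta_n)$.
\end{proof}

\subsection{Structure of the linearized system}

For $h\in L^2(Q)$, the linearized system for $\varphi=(\varphi_1,\varphi_2)$ is
\begin{equation}\label{lin}
\partial_t\varphi-\Delta\varphi-B_{\hat u}\varphi=(0,h),\qquad\varphi(0)=0.
\end{equation}
Written out, it is the periodic system of \cite[Section 3.2]{KM}:
\begin{align*}
\partial_t\varphi_1&=\nabla\cdot\big[\nabla\varphi_1-(\varphi_2-2\hat m\varphi_1)\hat b-2\beta(\hat\phi-\hat m^2)\nabla J*\varphi_1\big],\\
\partial_t\varphi_2&=\nabla\cdot\big[\nabla\varphi_2-((1-\hat\phi)\varphi_1-\hat m\varphi_2)\hat b-2\beta\hat m(1-\hat\phi)\nabla J*\varphi_1\big]-\alpha\varphi_2+h.
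\end{align*}

\begin{theorem}\label{thm:lin}
System \eqref{lin} has a unique solution $\varphi\in\F$, and $\|\varphi\|_\F\le C\|h\|_{L^2(Q)}$ with $C$ independent of $\hat\theta\in\mathcal{U}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lin} with $j=0$, using \eqref{key}. The constant depends on $\hat\theta$ only through $\|\hat u\|_\X$, which is bounded on $\mathcal{U}$ by Theorem~\ref{thm:states}.
\end{proof}

\subsection{Differentiability of the control to state operator}

\begin{theorem}
The map $\mathcal{S}:L^2(Q)\to\F$ is of class $C^\infty$. Its Fr\'echet derivative is $\mathcal{S}'(\hat\theta)h=\varphi$, the solution of \eqref{lin}.
\end{theorem}

\begin{proof}
By the first formula in \eqref{S}, the map is smooth into $\X$. By the second, it is smooth into $\F$. Differentiating the second formula gives $\varphi=G(0,h)+GB_{\hat u}\varphi$ for $\varphi=\mathcal{S}'(\hat\theta)h$, which is \eqref{lin}.
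\end{proof}

Applying Theorem~\ref{thm:lin} on a ball that contains $\mathcal{U}$, we also see that $\mathcal{S}$ is Lipschitz continuous on $\mathcal{U}$. This is \cite[Theorem 2]{KM}.

\begin{theorem}\label{thm:first}
Let $\hat\theta$ be locally optimal for $(\mathcal{OP})$ and let $\theta\in\Uad$. If $\varphi$ solves \eqref{lin} with $h=\theta-\hat\theta$, then
\[
\int_Q(\hat\phi-\phi_d)\varphi_2\,dx\,dt+\delta\int_Q\hat\theta(\theta-\hat\theta)\,dx\,dt\ge0.
\]
\end{theorem}

\begin{proof}
The left side is the derivative of $\mathcal{J}(\hat\theta+\lambda h)$ at $\lambda=0$, and $\hat\theta+\lambda h\in\Uad$ for $0\le\lambda\le1$.
\end{proof}

\subsection{Adjoint problem}

The adjoint problem for $\gamma=(\gamma_1,\gamma_2)$ is
\begin{equation}\label{adj}
-\partial_t\gamma-\Delta\gamma-B_{\hat u}^*\gamma=(0,\hat\phi-\phi_d),\qquad\gamma(T)=0.
\end{equation}
A weak solution is a pair $\gamma\in\F$ with $\gamma(T)=0$ that satisfies the equation in $(H^{-1})^2$ for a.e.\ $t$. We can read off $B_{\hat u}^*$ from \eqref{Bu}, because $\nabla J$ is odd. With $q=(\hat\phi-\hat m^2)\nabla\gamma_1+\hat m(1-\hat\phi)\nabla\gamma_2$, problem \eqref{adj} is the periodic system
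\begin{align*}
-\partial_t\gamma_1-\Delta\gamma_1&=\hat b\cdot\big((1-\hat\phi)\nabla\gamma_2-2\hat m\nabla\gamma_1\big)-2\beta\sum_{i=1}^2\partial_iJ*q_i,\\
-\partial_t\gamma_2-\Delta\gamma_2&=\hat b\cdot(\nabla\gamma_1-\hat m\nabla\gamma_2)-\alpha\gamma_2+\hat\phi-\phi_d.
\end{align*}

\begin{theorem}
Problem \eqref{adj} has a unique weak solution $\gamma\in\F$. Both of its components belong to $L^2(S;H^2)\cap H^1(S;L^2)$.
\end{theorem}

\begin{proof}
After reversing time, existence and regularity follow from \eqref{key} and Lemma~\ref{lem:lin} with $j=1$. Testing any weak solution with $v\in\F_0$ and integrating by parts in time, we obtain
\begin{equation}\label{dual}
\int_S\langle\partial_tv-\Delta v-B_{\hat u}v,\gamma\rangle\,dt=\int_Q(\hat\phi-\phi_d)v_2\,dx\,dt.
\end{equation}
This identity determines $\gamma$, because $\partial_t-\Delta-B_{\hat u}$ maps $\F_0$ onto $\Y$.
\end{proof}

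\begin{theorem}\label{thm:vi}
If $\hat\theta$ is locally optimal for $(\mathcal{OP})$ and $\gamma$ solves \eqref{adj}, then
\[
\int_Q(\gamma_2+\delta\hat\theta)(\theta-\hat\theta)\,dx\,dt\ge0\qquad\text{for all }\theta\in\Uad.
\]
Equivalently, $\hat\theta=\max\{\theta_{min},\min\{\theta_{max},-\gamma_2/\delta\}\}$ a.e.\ in $Q$.
\end{theorem}

\begin{proof}
Taking $v=\varphi$ in \eqref{dual} gives $\int_Q(\hat\phi-\phi_d)\varphi_2=\int_Qh\gamma_2$. Insert this in Theorem~\ref{thm:first}. The resulting inequality says that $\hat\theta$ is the $L^2(Q)$ projection of $-\gamma_2/\delta$ onto $\Uad$, and this projection is the pointwise truncation.
\end{proof}

\begin{remark}
The system printed in \cite[Theorem 7]{KM} differs from \eqref{adj}. It has Neumann boundary conditions, the opposite sign in the nonlocal terms with their coefficients outside the convolution, and the opposite signs of $\hat b\cdot\nabla\gamma_1$ and $\alpha\gamma_2$ in the second equation.

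A correction is necessary. Take $u_0=(0,1)$, $\phi_d=0$ and $\alpha\ne0$. Then $m\equiv0$ and the problem is linear-quadratic. For a wide enough box, the optimal control depends only on $t$ and the constraints are inactive. Thus $\gamma_2=-\delta\hat\theta$ and $-\gamma_2'+\alpha\gamma_2=\hat\phi$. If Theorem~\ref{thm:vi} also held for the printed system, the same function would satisfy $-\gamma_2'-\alpha\gamma_2=\hat\phi$. This forces $\gamma_2=\hat\phi=0$, contradicting $\phi_0=1$.
\end{remark}

\section{Outlook on possible extensions}

The argument of Section 3 uses the structure of the model only through the smoothness of $\N$ and property \eqref{key}, so it may be useful for other nonlocal drifts. Both properties rest on the two-dimensional inequality \eqref{lady}. The three-dimensional boundary control problem proposed in \cite{KM} would need different spaces and is not addressed here. In view of Remark~\ref{rem:bound}, it would also be natural to study controls that preserve the physical range $|m|\le\phi\le1$.

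\appendix
\section{Existence of states}

We prove Theorem~\ref{thm:states}. Steps 1--5 bound an arbitrary weak solution, and Step 6 deduces existence. The idea is that a large solution would concentrate solvent mass near a point, as in the Keller--Segel system \cite{NSS}. Here the drift is locally almost parallel to a fixed direction, and diffusion across that direction prevents the concentration.

Positive constants $c,C$ depend only on $R,\alpha,\beta,J,\Omega,T$. We use the two-dimensional Gagliardo--Nirenberg inequalities
\begin{equation}\label{GN}
\|v\|_2^2\le C\|v\|_1\|v\|_{H^1},\qquad\|v\|_3^3\le C\|v\|_1\|v\|_{H^1}^2,\qquad\|v\|_6\le C\|v\|_{H^1}.
\end{equation}
Let $u=(m,\phi)$ be a weak solution and put
\[
b=b(u),\quad s=1-\phi,\quad g=\alpha s+\theta,\quad n(t)=1+\|s(t)\|_2^2,\quad N=\int_Sn\,dt\ge T.
\]
As observed in \cite{LCM}, the sum $\phi+m$ solves a continuity equation, and so does $s$:
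\begin{align*}
\partial_ts&=\Delta s+\nabla\cdot(smb)-g,\\
\partial_t(\phi+m)&=\Delta(\phi+m)+\nabla\cdot\big((\phi+m)(m-1)b\big)+g.
\end{align*}

\paragraph{Step 1: bounds in $L^1$.}
Let $\rho\in\W$ solve $\partial_t\rho=\Delta\rho+\nabla\cdot(\rho V)+F$ with $V\in L^4(Q)^2$ and $F\in L^2(Q)$. Let $\psi\ge0$ be smooth and periodic, with $\partial_t\psi+\Delta\psi=0$ for $t_1\le t\le t_0$. We have the Kato-type inequality
\begin{equation}\label{kato}
\int_\Omega|\rho|\psi\,dx\,\Big|_{t_1}^{t_0}\le\int_{t_1}^{t_0}\!\!\int_\Omega\big(|\rho|\,|V\cdot\nabla\psi|+|F|\psi\big)\,dx\,dt.
\end{equation}
To see this, test with $\psi\eta'(\rho)$, where $\eta(\rho)=(\rho^2+\varepsilon^2)^{1/2}$, and discard the term $-\psi\eta''(\rho)|\nabla\rho|^2$. The term $\psi\rho\eta''(\rho)V\cdot\nabla\rho$ disappears as $\varepsilon\to0$ by dominated convergence, since $|\rho\eta''(\rho)|\le1$ and $\rho\eta''(\rho)\to0$ pointwise.

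Take $\psi=1$. Applied to $s$, inequality \eqref{kato} and Gr\"onwall's inequality bound $\|s\|_1$. Applied to $\phi+m$, it then bounds $\|m\|_1$. Since $J\in C^2$, we conclude that
\begin{equation}\label{L1}
\|s\|_1+\|m\|_1+\|b\|_\infty+\|\nabla b\|_\infty\le C\qquad\text{on }\overline S.
\end{equation}

\paragraph{Step 2: the estimate for $m$.}
We claim that
\begin{equation}\label{mest}
\sup_S\|m\|_2^2+\int_S\|m\|_{H^1}^2\,dt\le CN.
\end{equation}
The drift $m^2b$ is critical for the $L^1$ bound, as in the two-dimensional bosonic Fokker--Planck equation \cite{CCLR}. We handle it with a time-dependent version of the slicing technique of \cite{BM}.

For $a\ge0$ let $w_a=m-P_am$, where $P_a$ is the $L^2(\Omega)$ projection onto the closed convex set $\{v:\|v\|_1\le a\}$. Then $w_0=m$. For $a>0$,
\[
w_a=\max\{-k,\min\{m,k\}\},
\]
where $k=k(a,t)\ge0$ is the least number with $\int_\Omega(|m|-k)_+\le a$. Indeed, this truncation satisfies $\int w_av\le ka=\int w_a(m-w_a)$ whenever $\|v\|_1\le a$, which characterizes the projection. In particular, $\|m-w_a\|_1=\min\{a,\|m\|_1\}$.

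The map $m\mapsto w_a$ is Lipschitz in $L^2$, and it is the gradient of half the squared distance to the convex set. Hence
\[
\frac12\frac{d}{dt}\|w_a\|_2^2=\langle\partial_tm,w_a\rangle
\]
when $m\in C^1(\overline S;H^1)$. The integrated identity extends to $m\in\W$ by density: along an approximating sequence the truncations converge in $C(\overline S;L^2)$ and are bounded in $L^2(S;H^1)$, so they converge weakly there. Since $m^2\nabla w_a=\nabla(w_a^3/3)$, the equation for $m$ gives
\[
\frac12\frac{d}{dt}\|w_a\|_2^2+\|\nabla w_a\|_2^2=\frac13\int_\Omega w_a^3\,\nabla\cdot b\,dx+\int_\Omega\phi\,b\cdot\nabla w_a\,dx.
\]
By \eqref{L1} and the inequalities of Young and Poincar\'e, uniformly in $a$,
\[
\frac{d}{dt}\|w_a\|_2^2+c\|w_a\|_{H^1}^2\le C\|w_a\|_3^3+Cn.
\]
For $\varepsilon>0$, the slice $v=w_a-w_{a+\varepsilon}$ satisfies $\|v\|_1\le\varepsilon$ and $\|v\|_{H^1}\le\|w_a\|_{H^1}$. So \eqref{GN} and \eqref{L1} give
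\[
\|w_a\|_3^3\le4\|v\|_3^3+4\|w_{a+\varepsilon}\|_3^3\le C\varepsilon\|w_a\|_{H^1}^2+C\|w_{a+\varepsilon}\|_{H^1}^2.
\]
Fix $\varepsilon$ so small that the first term can be absorbed, and integrate in time:
\[
\sup_S\|w_a\|_2^2+\int_S\|w_a\|_{H^1}^2\,dt\le CN+C\int_S\|w_{a+\varepsilon}\|_{H^1}^2\,dt.
\]
We have $w_a=0$ once $a\ge\sup_S\|m\|_1$. By \eqref{L1}, a bounded number of iterations starting at $a=0$ therefore proves \eqref{mest}.

\paragraph{Step 3: the estimate for $s$.}
Testing the equation for $s$ with $s$ produces the drift term $\frac12\int_\Omega s^2\,\nabla\cdot(mb)$. By \eqref{lady} and \eqref{L1}, it is at most $C\|s\|_2\|s\|_{H^1}\|m\|_{H^1}$. Hence
\[
n'+\|s\|_{H^1}^2\le Cn\big(1+\|m\|_{H^1}^2+\|\theta\|_2^2\big).
\]
Divide by $n$, integrate, and use \eqref{mest}. This gives
\begin{equation}\label{D}
\sup_S\log n+\int_SD\,dt\le CN,\quad\text{where }D:=n+\frac{\|s\|_{H^1}^2}{n}+\|m\|_{H^1}^2+\|\theta\|_2^2.
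\end{equation}
By \eqref{mest} and \eqref{D}, a bound on $N$ will bound $u$ in $\X$, and then in $\F$ by \eqref{Phi}.

\paragraph{Step 4: a time at which mass concentrates.}
Extend $D$ by zero outside $S$ and put
\[
D^*(t)=\sup_{\tau>0}\Big(\frac1\tau\int_{t-\tau}^tD^{2/3}\,d\sigma\Big)^{3/2}.
\]
Then $D\le D^*$ a.e. The Hardy--Littlewood maximal operator is bounded on $L^{3/2}(\mathbb{R})$, so \eqref{D} gives $\int_S(D^*+N)\,dt\le CN=C\int_Sn\,dt$. Consequently there is $t_0\in S$ such that
\begin{equation}\label{t0}
D(t_0)+D^*(t_0)+N\le C\ell^{-2},\qquad\text{where }\ell:=n(t_0)^{-1/2}.
\end{equation}
It remains to prove $\ell\ge c$, and we may assume $\ell\le\frac12$.

Regard all functions as periodic on $\mathbb{R}^2$. Let $\mu$ be the largest integral of $|s(t_0)|$ over a disc of radius $\ell$, and let $x_0$ be the centre of a maximizing disc. For $0<\kappa\le1$, let $\bar s(x)$ be the mean of $s(t_0)$ over the disc of radius $\kappa\ell$ about $x$. By \eqref{t0} we have $\|\nabla s(t_0)\|_2\le C\ell^{-2}$, so
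\[
\|s(t_0)-\bar s\|_2\le\kappa\ell\|\nabla s(t_0)\|_2\le C\kappa\ell^{-1},\qquad\|\bar s\|_2^2\le\|\bar s\|_1\|\bar s\|_\infty\le C\mu(\kappa\ell)^{-2}.
\]
Thus $\frac34\le\ell^2\|s(t_0)\|_2^2\le C\kappa^2+C\mu\kappa^{-2}$. Choosing $\kappa$ small, we get
\begin{equation}\label{mu}
\mu\ge c.
\end{equation}

\paragraph{Step 5: concentration is impossible at small scales.}
Convolve the equation for $m$ with $\nabla J$. By \eqref{GN}, \eqref{L1} and H\"older's inequality,
\begin{align*}
\|\partial_tb\|_\infty&\le C\big(\|\nabla m\|_1+\|m\|_2^2+1\big)\le CD^{1/2},\\
\|ms\|_1&\le\|m\|_6\|s\|_1^{2/3}\|s\|_2^{1/3}\le CD^{2/3}.
\end{align*}
Also $\|g\|_1\le CD^{1/2}$ and $D\ge1$. Put $\tau=\ell^{17/9}$ and $t_1=\max\{0,t_0-\tau\}$. Then \eqref{t0} yields
\begin{equation}\label{window}
\int_{t_1}^{t_0}\big(\|\partial_tb\|_\infty+\|ms\|_1+\|g\|_1\big)\,dt\le C\tau\ell^{-4/3}=C\ell^{5/9}.
\end{equation}
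Choose orthonormal coordinates $(y_1,y_2)$ centred at $x_0$ in which the second component of $b(t_0,x_0)$ vanishes. For $t_1\le t\le t_0$, \eqref{L1} and \eqref{window} give
\[
|b_1(t,y)|\le C,\qquad|b_2(t,y)|\le C(|y|+\ell^{1/2}).
\]
We test with a backward Gaussian that is elongated along the drift:
\[
\Gamma(t,y)=\frac{\ell^{3/2}}{r_1r_2}\exp\Big(-\frac{y_1^2}{4r_1^2}-\frac{y_2^2}{4r_2^2}\Big),\qquad r_1^2=\ell+t_0-t,\quad r_2^2=\ell^2+t_0-t.
\]
It solves $\partial_t\Gamma+\Delta\Gamma=0$, and $\Gamma(t_0,y)\ge e^{-1/4}$ for $|y|\le\ell$. Since $r_1\ge\ell^{1/2}$, $r_2\ge\ell$ and $r_i^2\le2\ell$,
\[
\Gamma\le\frac{\ell}{r_2}e^{-|y|^2/(8\ell)},\qquad|\partial_i\Gamma|\le\frac{C}{r_i}e^{-|y|^2/(16\ell)},\qquad|b\cdot\nabla\Gamma|\le\frac{C}{\ell^{1/2}}e^{-|y|^2/(32\ell)}.
\]
Let $\psi$ be the sum of the translates of $\Gamma$ over the period lattice. As $b$ is periodic and $\ell\le1$, summing these bounds gives
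\[
\psi\le C\ell/r_2\le C,\qquad|b\cdot\nabla\psi|\le C\ell^{-1/2}.
\]
Moreover, $\|\psi(t)\|_1=4\pi\ell^{3/2}$. Apply \eqref{kato} with $\rho=s$, $V=mb$ and $F=-g$, and use \eqref{window}:
\[
e^{-1/4}\mu\le\int_\Omega|s(t_1)|\psi(t_1)\,dx+C\ell^{5/9-1/2}.
\]
If $t_1>0$, the integral is at most $C\ell\tau^{-1/2}=C\ell^{1/18}$ by \eqref{L1}. If $t_1=0$, it is at most $\|1-\phi_0\|_2\|\psi(0)\|_2\le C\ell^{3/4}$. In both cases $\mu\le C\ell^{1/18}$. By \eqref{mu} we obtain $\ell\ge c$, and \eqref{t0} gives $N\le C$. This proves the bound in Theorem~\ref{thm:states}.

\paragraph{Step 6: existence.}
The constant pair $u_*=(0,1)$ satisfies $\Phi(u_*)=u_*$. For $0\le\lambda\le1$, the function $z_\lambda=(1-\lambda)u_*+\lambda z(\theta)$ is the right side of \eqref{Phi} for the initial value $(1-\lambda)u_*+\lambda u_0$ and the control $\lambda\theta$. By Theorem~\ref{thm:diffeo}, the set $\Lambda=\{\lambda\in[0,1]:z_\lambda\in\Phi(\X)\}$ is open in $[0,1]$, and it contains $0$.

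Suppose that $[0,\lambda_*)\subset\Lambda$. On this interval $u_\lambda=\Phi^{-1}(z_\lambda)$ is bounded in $\X$, by Steps 1--5. Its derivative $\Phi'(u_\lambda)^{-1}(z(\theta)-u_*)$ is then bounded, by Theorem~\ref{thm:diffeo}. Hence $u_\lambda$ converges in $\X$ as $\lambda\uparrow\lambda_*$, and $\lambda_*\in\Lambda$ by continuity of $\Phi$. It follows that $\Lambda=[0,1]$, and $\Phi^{-1}(z_1)$ is the required solution. \qed

\begin{thebibliography}{99}

\bibitem{BM} G. Bottaro and M. E. Marina, Problema di Dirichlet per equazioni ellittiche di tipo variazionale su insiemi non limitati, \emph{Boll. Un. Mat. Ital.} (4) 8 (1973), 46--56.

\bibitem{CCLR} J. A. Ca\~nizo, J. A. Carrillo, Ph. Lauren\c{c}ot and J. Rosado, The Fokker--Planck equation for bosons in 2D: well-posedness and asymptotic behavior, \emph{Nonlinear Anal.} 137 (2016), 291--305.

\bibitem{Evans} L. C. Evans, \emph{Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.

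\bibitem{FRS} S. Frigeri, E. Rocca and J. Sprekels, Optimal distributed control of a nonlocal Cahn--Hilliard/Navier--Stokes system in two dimensions, \emph{SIAM J. Control Optim.} 54 (2016), 221--250.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Kuksin} S. B. Kuksin, Diffeomorphisms of function spaces corresponding to quasilinear parabolic equations, \emph{Math. USSR-Sb.} 45 (1983), 359--378.

\bibitem{KM} A. Kundu and A. Muntean, Optimal control problem for a nonlinear nonlocal evolution system describing an interacting ternary mixture with an evaporating component: 2D case with bulk evaporation, arXiv:2605.01377 (2026).

\bibitem{LCM} R. Lyons, E. N. M. Cirillo and A. Muntean, Phase separation and morphology formation in interacting ternary mixtures under evaporation: well-posedness and numerical simulation of a non-local evolution system, \emph{Nonlinear Anal. Real World Appl.} 77 (2024); arXiv:2303.13981.

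\bibitem{MM} R. Marra and M. Mourragui, Phase segregation dynamics for the Blume--Capel model with Kac interaction, \emph{Stochastic Process. Appl.} 88 (2000), 79--124.

\bibitem{MMR} H. Meinlschmidt, C. Meyer and J. Rehberg, Optimal control of the thermistor problem in three spatial dimensions, arXiv:1603.04305 (2016).

\bibitem{NSS} T. Nagai, T. Senba and T. Suzuki, Chemotactic collapse in a parabolic system of mathematical biology, \emph{Hiroshima Math. J.} 30 (2000), 463--497.

\bibitem{Temam} R. Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1977.

\bibitem{Tro} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations}, American Mathematical Society, 2010.

\end{thebibliography}

\end{document}
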